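# $l^1$ Linear Approximation, Controller Order, and Undecidability

Claude

*Autonomous unpublished manuscript*

**Abstract.** Discrete-time $l^1$-optimal control is the problem of best $l^1$ approximation of $H$ by convolutions $UQV$. Let $H,U,V$ be stable rational matrices of degree at most $n$ and size at most $m$. Assume that $U$ has independent columns, $V$ has independent rows, and the optimal value is positive. We prove that some rational $Q$ of degree $(2nm/\varepsilon)^{O(n)}$ is optimal within the factor $1+\varepsilon$, wherever the poles and zeros of the data lie. In the worst case a degree exponential in $n$ is necessary, even for scalar data and any fixed factor. Exact comparison of the optimal value with a rational number is undecidable, already for the objective $\|x\|_1+\|ax-b\|_1$ with one unknown sequence $x$ and two given polynomials $a,b$.

**Key words** Linear approximation, linear programming, $l^1$-optimal control, controller order, undecidability.

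## Definitions

We identify a sequence $(x_0,x_1,\ldots)$ with the series $\sum x_tz^t$, so that products are convolutions. The space $l^1$ consists of the sequences with $\|x\|_1=\sum|x_t|<\infty$. For a matrix $E$ over $l^1$ put
$$\|E\|=\max_i\sum_j\|E_{ij}\|_1 .$$
This norm is submultiplicative. We use the same norms for two-sided series. We write $F^*(z)=F(1/z)^T$, and $[F]_+$ is the part of $F$ with nonnegative powers of $z$.

A rational matrix is *stable* if it has no poles in $|z|\le1$. Its *degree* (McMillan degree) is the rank of the block Hankel matrix $(F_{i+j+1})_{i,j\ge0}$ of its coefficients. Equivalently, it is the least size of a *state matrix* $A$ in a representation
$$F=D+zC(I-zA)^{-1}B .$$
The eigenvalues of a minimal $A$ lie in the open unit disc. The degree of a sum or product is at most the sum of the degrees. A scalar polynomial has its usual degree.

An *$l^1$ model matching problem* is given by real stable rational matrices $H,U,V$. It asks for
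$$\mu=\inf_Q\|H-UQV\|, \tag{1}$$
where $Q$ ranges over the real matrices over $l^1$ of the appropriate size. We always assume that the columns of $U$, and the rows of $V$, are linearly independent over $\mathbb R(z)$. Zeros on the unit circle are allowed.

Problem (1) is the standard form of minimizing the peak-to-peak gain of a linear system by linear time-invariant feedback (Dahleh and Diaz-Bobillo, 1995). Consider a stabilizable and detectable plant with $n$ states and no direct feedthrough from controls to measurements. The Youla parametrization gives data of degree at most $2n$, and a stable rational $Q$ of degree $k$ gives a controller with at most $n+k$ states. Our independence assumption says that no control and no measurement is redundant. Conversely, (1) is itself a control problem with controller $Q$. Thus $\deg Q$ measures the *order* of the controller.

Inequalities between vectors are entrywise, and so is $(y)_+=\max(y,0)$.

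## Statement of results

Vaserstein (2006) showed that finite $l^1$ approximation problems are equivalent to linear programs and to matrix games. Problem (1), posed by Vidyasagar (1986), is $l^1$ approximation with infinitely many unknowns and finitely many data. We ask how far it is still a finite problem.

When $U$ and $V$ are square and nonsingular on the unit circle, Dahleh and Pearson (1987) reduced (1) to a finite linear program. Even then, the order of an optimal controller is not bounded in terms of the order of the plant (Meyer, 1988). The general problem is solved approximately by truncation (Diaz-Bobillo and Dahleh, 1993; Khammash, 2000). The length of the truncation, and hence the order of the resulting controller, depends on how near the poles and zeros are to the unit circle. A controller of order $O(n)$ can be obtained from $H^\infty$ design, but for scalar data its guarantee is a factor $O(n)$ (Boyd and Doyle, 1987).

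We know of no earlier bound for the factor $1+\varepsilon$ that depends only on $\varepsilon$ and the dimensions. Our main result is such a bound.

**Theorem 1.** *There is an absolute constant $C$ with the following property. Let $H,U,V$ in (1) have degree at most $n$, where $n\ge1$, and at most $m$ rows and $m$ columns. Let $\mu>0$ and $0<\varepsilon\le1$. Then there is a real stable rational $Q$ with*
$$\|H-UQV\|\le(1+\varepsilon)\mu,\qquad \deg Q\le(2nm/\varepsilon)^{Cn}.$$

In $H^2$ and $H^\infty$ control, an order linear in $n$ suffices. In $l^1$ control the exponential cannot be avoided.

**Theorem 2.** *Let $n\ge6$ be even. In each of the following cases there are real scalar polynomials $H,U$ of degree at most $n$ such that problem (1) with $V=1$ has $\mu>0$ and the stated property.*

*(a) Given $\gamma\ge1$: every stable rational $Q$ with $\|H-UQ\|_1\le\gamma\mu$ has*
$$\deg Q\ge\frac1{8\gamma}\exp\Big(\frac n{64\gamma^2}\Big)-2n .$$

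*(b) Given $0<\varepsilon\le n^{-2}$: every stable rational $Q$ with $\|H-UQ\|_1\le(1+\varepsilon)\mu$ has*
$$\deg Q\ge\tfrac12\,\varepsilon^{-(n-2)/8}-2n .$$

By (a), controllers of order polynomial in $n$ can lose a factor $\Omega(\sqrt{n/\log n})$. By (b) and Theorem 1, the worst-case order needed for the factor $1+\varepsilon$ is $(1/\varepsilon)^{\Theta(n)}$ when $n$ is large, $m\le n$ and $\varepsilon\le n^{-2}$.

It remains to consider $\varepsilon=0$. The smallest case beyond the square one has a scalar unknown and two residuals. Staffans (1991) solved some problems of this shape exactly and found rational optimal solutions. Neither is possible in general. Take $H=(0,b)$, $U=1$ and $V=(1,a)$ in (1). The problem becomes
$$\|x\|_1+\|ax-b\|_1\to\min,\qquad x\in l^1. \tag{2}$$
The minimum is attained, by a diagonal argument and Fatou's lemma.

**Theorem 3.** *No algorithm decides, for given $a,b\in\mathbb Q[z]$ and $v\in\mathbb Q$, whether the minimum in (2) is at most $v$. Moreover, there are $a,b\in\mathbb Q[z]$ for which no minimizer is a rational function.*

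The proof of Theorem 3 follows the two steps of Vaserstein's reduction. We first join a linear program with its dual, so that the optimal value is known. We then replace the constraints by an $l^1$ objective that attains a known lower bound only where they hold.

Simulation of machines by piecewise linear recurrences is classical (Siegelmann and Sontag, 1995). Löfberg (2026) used such recurrences to show that stability of linear model predictive control is undecidable. Hardness results for linear systems with constrained inputs are in (Fijalkow et al., 2018). Problem (2), by contrast, is convex and unconstrained, and it has one scalar unknown sequence.

## Proof of Theorem 1

We shall average a nearly optimal residual $H-UQV$. The averaging does not increase its norm and almost commutes with multiplication by the data. Its range is close to a space of rational functions of bounded degree. The kernels are of Bochner–Fejér type, with one kernel for each time constant of the data.

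In the two lemmas, sequences may be complex. An element of $l^1$ also denotes the operator of multiplication by it, and $[X,Y]=XY-YX$. The norm of an operator $X$ on $l^1$ is $\sup_s\|Xz^s\|_1$. Constants in $O(\cdot)$ are absolute throughout this section.

Fix complex numbers $\alpha_j$ with $0=|\alpha_1|\le\cdots\le|\alpha_N|<1$, and fix $0<\delta\le1/2$. Put
$$\psi_j=\frac{(1-|\alpha_j|)z}{1-\alpha_jz}.$$

**Lemma 1.** *There are a real linear operator $\Pi$ on $l^1$ and a space $\mathcal S$ of real stable rational functions such that:*

*(i) $\|\Pi\|\le1$ and $\Pi1=1$;*

*(ii) $\|[\Pi,\psi_l]\|\le20N\delta$ for every $l$;*

*(iii) for every real $x$, the distance from $\Pi x$ to $\mathcal S$ is at most $3\delta\|x\|_1$;*

*(iv) $\mathcal S$ is closed under $(x_0,x_1,\ldots)\mapsto(x_1,x_2,\ldots)$, and $\dim\mathcal S\le(N/\delta)^{O(N)}$.*

*Proof.* Write $\alpha_j=(1-1/\tau_j)e^{i\theta_j}$, so that $1=\tau_1\le\cdots\le\tau_N$. The moduli of the coefficients of $\psi_j$ form a geometric probability distribution with mean $\tau_j$ and largest term $1/\tau_j$.

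*The kernels.* For a positive integer $d$ put $M=5dN$ and $\kappa=1/(2M^N)$. Choose $d\le(N/\delta)^{O(1)}$ so that $\exp(-d\delta^2/4)\le\delta\kappa$. Define
$$R(u)=\prod_{l=1}^N\cos^{2d}(\theta_lu/2),\qquad Z_j=\sum_{0\le u\le\delta\tau_j}R(u),\qquad k_j=\frac1{Z_j}\sum_{0\le u\le\delta\tau_j}R(u)z^u .$$
Each $k_j$ is a probability distribution, and $k_1=1$.

Divide the torus $(\mathbb R/2\pi\mathbb Z)^N$ into $M^N$ equal cubes. One cube contains the point $(\theta_1u,\ldots,\theta_Nu)$ for at least the fraction $M^{-N}$ of the integers $u\in[0,\delta\tau_j]$. Subtract the least of these integers from each of them. At the resulting integers,
$$R\ge\cos^{2dN}(\pi/M)\ge1-dN\pi^2/M^2\ge1/2 .$$
Hence
$$Z_j\ge\kappa(\lfloor\delta\tau_j\rfloor+1)\ge\kappa\delta\tau_j. \tag{3}$$
If $|e^{i\theta_lu}-1|>\delta$, then $R(u)\le(1-\delta^2/4)^d\le\delta\kappa$. Together with (3), this gives, for all $j$ and $l$,
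$$\sum_u(k_j)_u\,|e^{i\theta_lu}-1|\le3\delta. \tag{4}$$

Call $x$ *$l$-smooth* if $x_t=\omega e^{i\theta_lt}f_t$, where $|\omega|=1$, $f\ge0$, $\sum f_t\le1$ and $\sum_{t\ge0}|f_t-f_{t-1}|\le2/\tau_l$. Here $f_{-1}=0$. For such $x$,
$$\|z^ux-x\|_1\le|e^{i\theta_lu}-1|+2u/\tau_l .$$
Averaging over $u$ and using (4), we obtain
$$\|k_jx-x\|_1\le5\delta\quad\text{if $x$ is $l$-smooth and } j\le l. \tag{5}$$

*The operator.* For $1\le j\le N$, let $\chi_j$ be the operator that multiplies the coefficient $x_t$ by $\chi_j(t)=(1-\delta t/\tau_j)_+$. Put $\chi_0=0$ and $k_{N+1}=0$. Define
$$\Pi=\sum_{j=1}^Nk_j(\chi_j-\chi_{j-1})=\sum_{j=1}^N(k_j-k_{j+1})\chi_j .$$
The numbers $\chi_j(s)$ are nondecreasing in $j$. So $\Pi z^s$ is a combination of those $k_jz^s$ for which $s<\tau_j/\delta$, with nonnegative weights of sum at most 1. Also $\Pi1=k_1=1$. This proves (i).

Multiplications by series commute with each other, so
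$$[\Pi,\psi_l]=\sum_j(k_j-k_{j+1})[\chi_j,\psi_l].$$
Suppose $j\ge l$. Since $|\chi_j(s+u)-\chi_j(s)|\le\delta u/\tau_j$, we have $\|[\chi_j,\psi_l]\|\le\delta\tau_l/\tau_j\le\delta$. Thus the $j$-th term has norm at most $2\delta$.

Suppose $j<l$. Then
$$[\chi_j,\psi_l]z^s=\chi_j(z^s\psi_l)-\chi_j(s)\,z^s\psi_l .$$
Both sequences on the right are $l$-smooth: their moduli jump from 0 to at most $1/\tau_l$ and are nonincreasing afterwards. Apply (5) to both, with the kernels $k_j$ and $k_{j+1}$. The $j$-th term then has norm at most $20\delta$. This proves (ii).

*The range.* For (iii) it suffices to approximate $k_jz^s$ within $3\delta$ whenever $s<T:=\tau_j/\delta$. The $t$-th coefficient of $k_jz^s$ is $R(t-s)\mathbf 1_I(t)/Z_j$, where $I=[s,s+\lfloor\delta\tau_j\rfloor]$.

Put $w=\delta^3\kappa T$. By (3), $w\le\delta Z_j$. Let $h$ be the function on $\mathbb R$ that equals 1 on $I$ and falls linearly to 0 over a distance $w$ on each side. It differs from $\mathbf 1_I$ at fewer than $2w$ integers, and it vanishes on $[2T,\infty)$.

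The function $F(\zeta)=h(-T\log\zeta)/\zeta$, with $F(0)=0$, vanishes on $[0,e^{-2}]$. On $[0,1]$ it has Lipschitz constant $O(T/w)=O(\delta^{-3}\kappa^{-1})$. By Jackson's theorem, some real polynomial $P$ of degree less than $D$ satisfies $|F-P|=O(\delta^{-3}\kappa^{-1}/D)$ on $[0,1]$. Since $\sum_te^{-t/T}\le2T$, a suitable $D=O(\delta^{-6}\kappa^{-2})$ gives
$$\sum_{t\ge0}\big|h(t)-e^{-t/T}P(e^{-t/T})\big|\le w .$$
As $0\le R\le1$, the sequence $R(t-s)e^{-t/T}P(e^{-t/T})/Z_j$ is within $3w/Z_j\le3\delta$ of $k_jz^s$.

This sequence is real and lies in the complex span of the sequences
$$t\mapsto\exp\Big(it\sum_l\nu_l\theta_l-\frac{r\delta t}{\tau_j}\Big),$$
where $\nu_l,r,j$ are integers with $|\nu_l|\le d$, $1\le r\le D$ and $1\le j\le N$. Let $\mathcal S$ consist of the real sequences in this span. It is closed under the shift, and its dimension is at most $ND(2d+1)^N=(N/\delta)^{O(N)}$. ∎

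We also need the inequality of Boyd and Doyle (1987): a scalar stable rational $f$ satisfies
$$\|f\|_1\le(2\deg f+1)\max_{|z|=1}|f(z)|. \tag{6}$$
It holds for complex $f$ as well. Indeed, the Hankel matrix $(f_{i+j+1})$ has nuclear norm at most $\deg f\cdot\max|f|$. This bounds the absolute sum of its diagonal and that of its superdiagonal, while $|f_0|\le\max|f|$.

Let $\mathcal R$ be the space of functions $p(z)/\prod_{j=1}^N(1-\alpha_jz)$, where $p$ is a polynomial of degree less than $N$.

**Lemma 2.** *Every $g\in\mathcal R$ satisfies $\|[\Pi,g]\|\le O(N^6)\,\delta\,\|g\|_1$.*

*Proof.* We use the Takenaka–Malmquist basis, which remains well conditioned when poles are close to each other. Put
$$B_j=\frac{z-\bar\alpha_j}{1-\alpha_jz}=-\bar\alpha_j+(1+|\alpha_j|)\psi_j,\qquad \varphi_j=\frac{1-|\alpha_j|}{1-\alpha_jz}=1-|\alpha_j|+\alpha_j\psi_j ,$$
and $W_j=B_1\cdots B_j$, with $W_0=1$. Then $\|\varphi_j\|_1=1$ and $\|B_j\|_1\le3$. Each $B_j$ has modulus 1 on the unit circle. By (6), a product of at most $N$ of them has norm at most $2N+1$. On the circle its reciprocal is its complex conjugate, which has the same norm and contains no positive powers of $z$.

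The $N$ functions $W_{j-1}\varphi_j$ lie in $\mathcal R$. Suppose $g=\sum_jc_jW_{j-1}\varphi_j$. The function $\varphi_i/B_i=(1-|\alpha_i|)/(z-\bar\alpha_i)$ contains only negative powers on the circle. Therefore
$$g_j:=[g/W_{j-1}]_+=\sum_{i\ge j}c_i\,\frac{W_{i-1}}{W_{j-1}}\,\varphi_i .$$
It follows that $c_j\varphi_j=g_j-B_jg_{j+1}$, so $|c_j|\le4(2N+1)\|g\|_1$. In particular the $N$ functions are independent, and they form a basis of $\mathcal R$.

By Lemma 1(ii), the commutators of $\Pi$ with $B_j$ and with $\varphi_j$ have norm at most $40N\delta$. The Leibniz rule gives
$$\|[\Pi,W_{j-1}\varphi_j]\|\le N(2N+1)^2\cdot40N\delta .$$
Multiply by $|c_j|$ and sum over $j$. ∎

Now we prove the theorem, beginning with two normalizations.

First, we may assume that $U$ and $V$ have full rank at every point of the unit circle. To see this, replace $z$ by $\rho z$ in the data, with $\rho>1$ close to 1. This preserves degrees and stability, and it gives full rank for all but finitely many $\rho$. The substitution $z\mapsto z/\rho$ takes any $Q$ for the new problem back to the old problem without increasing the norm of the residual. Since polynomials are dense in $l^1$, the new optimal value tends to $\mu$ as $\rho\to1$. So it suffices to treat the new problem with $\varepsilon/2$ in place of $\varepsilon$.

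Second, we use spectral factorization (Zhou, Doyle and Glover, 1996). If $U$ has full column rank on the circle, then $U^*U=U_o^*U_o$ for a square real rational $U_o$ such that $U_o$ and $U_o^{-1}$ are stable and have degree at most $\deg U$. Likewise $VV^*=V_oV_o^*$. Replace $U,V,Q$ by $UU_o^{-1}$, $V_o^{-1}V$, $U_oQV_o$. This changes $\deg Q$ by at most $2n$. We now have
$$U^*U=I,\qquad VV^*=I,\qquad \deg U,\ \deg V\le2n .$$
The entries of $U$ and $V$ have modulus at most 1 on the circle. By (6), the norms of $U,V,U^*,V^*$ are at most $m(4n+1)$. Below, $K_1$ and $K_2$ denote numbers between 1 and $(2nm)^{O(1)}$.

Choose $Q$ such that $E=H-UQV$ has $\|E\|\le(1+\varepsilon/2)\mu$. Put
$$Q_0=[U^*HV^*]_+,\qquad Q_1=Q-Q_0,\qquad E_0=H-UQ_0V .$$
Since $U^*HV^*=U^*EV^*+Q$, we have $Q_1=-[U^*EV^*]_+$. Also $E_0=E+UQ_1V$. Hence
$$\|Q_1\|,\ \|E_0\|\le K_1\mu. \tag{7}$$
The matrix $Q_0$ is stable rational of degree at most $n$. Indeed, if $H_t=CA^{t-1}B$ for $t\ge1$, then for $t\ge1$
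$$(Q_0)_t=\Big(\sum_iU_i^TCA^i\Big)A^{t-1}\Big(\sum_jA^jBV_j^T\Big).$$

Let $\alpha_1,\ldots,\alpha_N$ be the eigenvalues of minimal state matrices of $H,Q_0,U,V$, with multiplicities, together with one extra 0. Then $N\le6n+1$. All entries of $E_0$ belong to $\mathcal R$, and so do all products of an entry of $U$ with an entry of $V$.

Apply $\Pi$ to each entry of $E=E_0-UQ_1V$. For an entry $g$ of $E_0$, the sequence $\Pi(g)-g$ equals $[\Pi,g]1$, because $\Pi1=1$. So Lemma 2 bounds both $\Pi E_0-E_0$ and $\Pi(UQ_1V)-U(\Pi Q_1)V$. By Lemma 1(iii), there is a matrix $Q_2$ with entries in $\mathcal S$ and $\|Q_2-\Pi Q_1\|\le3\delta\|Q_1\|$. Combining these estimates with (7), we get
$$\|\Pi E-(E_0-UQ_2V)\|\le K_2\delta\mu .$$

Take $\delta=\varepsilon/(2K_2)$. Since $\|\Pi E\|\le\|E\|$,
$$\|H-U(Q_0+Q_2)V\|\le(1+\varepsilon)\mu .$$
Each column of the Hankel matrix of $Q_2$ consists of at most $m$ sequences from $\mathcal S$. So $\deg Q_2\le m\dim\mathcal S\le(2nm/\varepsilon)^{O(n)}$, and Theorem 1 is proved.

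## Proof of Theorem 2

We construct problems in which every good residual has substantial mass on one sparse arithmetic progression. The following lemma shows that such a residual has large degree.

**Lemma 3.** *If $e$ is a real stable rational function and $N\ge2$, then*
$$\sum_{t\equiv-1\ (\mathrm{mod}\ N)}|e_t|\le\frac{\deg e}{N-1}\,\|e\|_1 .$$

*Proof.* Let $G=(e_{i+j})$, where $0\le i\le N-2$ and $j\ge1$. Its rank is at most $\deg e$. Let $S_{ji}$ be the sign of $e_{i+j}$ if $i+j\equiv-1\pmod N$, and 0 otherwise. Each row of $S$ has at most one nonzero entry.

The square matrix $GS$ therefore has absolute row sums at most $\|e\|_1$. It has at most $\deg e$ nonzero eigenvalues, each of modulus at most $\|e\|_1$. Each of its $N-1$ diagonal entries equals the sum in the lemma. Take the trace. ∎

Put $\ell=n/2$. Suppose that $\theta_1,\ldots,\theta_\ell$ are multiples of $2\pi/N$, and that some convex combination $y_t=\sum_jw_j\cos\theta_jt$ satisfies
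$$|y_t|\le\eta<1\quad\text{whenever } N\nmid t. \tag{8}$$
For $0<\rho<1$ put
$$U=\prod_{j=1}^{\ell}(z^2-2\rho z\cos\theta_j+\rho^2),$$
and let $H$ be the remainder of $z^{N-1}$ modulo $U$. Then $z^{N-1}$ is a possible residual, so $\mu\le1$.

Every residual $e=H-UQ$ agrees with $z^{N-1}$ at the points $\rho\exp(i\theta_j)$. Multiply these equalities by $w_j\exp(i\theta_j)$, add them, and take real parts. We get
$$\sum_te_t\rho^ty_{t+1}=\rho^{N-1}.$$
In particular $\mu\ge\rho^{N-1}>0$. If $Q$ is rational, then $\deg e\le\deg Q+2n-1$, and (8) and Lemma 3 give
$$\rho^{N-1}\le\Big(\eta+(1-\eta)\frac{\deg e}{N-1}\Big)\|e\|_1. \tag{9}$$

For (a), take $\eta=1/(4\gamma)$ and $N=\lceil\frac12\exp(n/(64\gamma^2))\rceil$. We may assume $N\ge2$, since otherwise the asserted bound is negative. We use the standard random construction of small-bias sets. Choose the $\theta_j$ independently and uniformly among the multiples of $2\pi/N$ in $[0,2\pi)$, and put $w_j=1/\ell$.

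If $N\nmid t$, then $\cos\theta_jt$ has mean 0. By Hoeffding's inequality, (8) fails with probability at most $2(N-1)\exp(-\ell\eta^2/2)<1$. Fix a choice satisfying (8), and take $\rho^{N-1}=1/2$. If $\|e\|_1\le\gamma\mu\le\gamma$, then (9) gives $\deg e\ge(N-1)/(4\gamma)$. This implies (a).

For (b), put $M=\lfloor\sqrt{2/(n\varepsilon)}\rfloor$ and $N=M^{\ell-1}$. Since $\varepsilon\le n^{-2}$ and $n\ge6$,
$$M\ge\sqrt2\,\varepsilon^{-1/4}-1\ge\varepsilon^{-1/4}.$$
Take $\theta_j=2\pi/M^j$ with weight $1/(n-2)$ for $j<\ell$, and $\theta_\ell=0$ with weight $1/2$. Then $y_t\ge0$.

If $N\nmid t$, the least $j$ with $M^j\nmid t$ satisfies
$$1-\cos\theta_jt\ge1-\cos(2\pi/M)\ge8/M^2\ge4n\varepsilon .$$
So (8) holds with $\eta=1-4\varepsilon$. Take $\rho^{N-1}=1-\varepsilon$. If $\|e\|_1\le(1+\varepsilon)\mu$, then (9) gives
$$1-2\varepsilon\le1-4\varepsilon+4\varepsilon\,\frac{\deg e}{N-1}.$$
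Thus $\deg e\ge(N-1)/2$. As $N\ge\varepsilon^{-(n-2)/8}$, this implies (b).

## Proof of Theorem 3

A counter machine has finitely many states and counters. In each state other than the halting state it performs one of two instructions. It either increments a counter and moves to a given state, or tests a counter, decrements it if it is positive, and branches on the outcome. Halting from zero counters is undecidable (Minsky, 1967).

*From a machine to a recurrence.* We write the computation as
$$u_t=(Au_{t-1}+f)_+,\qquad u_{-1}=0, \tag{10}$$
with an integer matrix $A$ and an integer vector $f$. The vector $u$ has a coordinate $W$, a coordinate $C_k$ for each counter, coordinates $P_j,D_j$ for each state, and a coordinate $Z_j$ for each testing state. Primes denote the next values. Put
$$W'=1,\qquad D_j'=P_j,\qquad Z_j'=(P_j-C_k)_+\ \text{ if state $j$ tests counter $k$}.$$

Assign a *signal* to each transition out of state $j$: it is $D_j$ for an increment, $Z_j$ for the zero branch, and $D_j-Z_j$ for a decrement. Let $P_j'$ be the positive part of the sum of the signals entering $j$, with $1-W$ added for the initial state. Let $C_k'$ be the positive part of $C_k$ plus its increment signals minus its decrement signals.

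By induction, until the machine halts, $u_{2t}$ holds the counters and the indicator vector $P$ of the state after $t$ instructions. At odd times $P=0$. All entries of $u_t$ are at most $t+1$. The machine halts if and only if the coordinate $P_{\rm halt}$ is positive at some time.

*From the recurrence to linear constraints.* Choose an integer $\lambda>8$ that is at least four times every absolute column sum of $A$. Let $\mathbf 1$ be the vector of ones. Consider the following system for $t\ge0$, in vectors $u_t,v_t,y_t,s_t$ and numbers $g_t$, all of which are zero at time $-1$:
$$\begin{gathered}
u_t\ge0,\qquad v_t=u_t-Au_{t-1}-f\ge0,\\
0\le y_t\le2\cdot\mathbf 1,\qquad s_t=\mathbf 1+A^Ty_t/\lambda-y_{t-1}\ge0,\\
g_t=\lambda g_{t-1}+f\cdot y_t-\mathbf 1\cdot u_t,\qquad P_{\rm halt}(u_t)=0 .
\end{gathered}\tag{11}$$
The first two lines are the constraints of a discounted linear program and of its dual, and $g_t$ records the duality gap. The equations imply, by telescoping,
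$$\sum_{t=0}^T\lambda^{-t}(y_t\cdot v_t+s_{t+1}\cdot u_t)=\lambda^{-T}(y_{T+1}\cdot Au_T/\lambda-g_T). \tag{12}$$

Suppose (11) has a solution of growth $O(8^t)$. The right side of (12) tends to 0, so every product on the left vanishes. By the choice of $\lambda$, every entry of $y_t+s_{t+1}$ is at least $1/2$. Hence $\min(u_t,v_t)=0$ entrywise, which is (10). The last constraint in (11) now says that the machine does not halt.

Conversely, suppose the machine does not halt, and take $u_t$ from (10). Define $y_t$ to be $\mathbf 1+A^Ty_{t+1}/\lambda$ on the support of $u_t$, and 0 elsewhere. Such a sequence exists, because this rule is a contraction of the set of sequences with entries in $[0,2]$. Define $v_t,s_t,g_t$ by the equations in (11). All the constraints hold, and the left side of (12) is zero. So $g_t=y_{t+1}\cdot Au_t/\lambda$, and the solution is bounded by a computable multiple of $t+1$.

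Next we put (11) in standard form. Introduce a slack for $y_t\le2\cdot\mathbf 1$, write $g_t$ as a difference of nonnegative numbers, and multiply all unknowns at time $t$ by $8^{-t}$. Pass to generating series in a variable $w$. The constant terms become multiples of $1/(8-w)$. Multiply every equation by $(1-w)(8-w)$. We obtain a system
$$M(w)\xi(w)=\beta(w),\qquad \xi\ge0, \tag{13}$$
where $M$ and $\beta$ have entries in $\mathbb Q[w]$, $M(1)=0$, and the inequality is coefficientwise. It has two properties.

- If (13) has a solution with entries in $l^1$, the machine does not halt.
- If the machine does not halt, (13) has a solution whose $k$-th coefficients are at most $C4^{-k}$, for a computable positive integer $C$.

*From the constraints to one sequence.* Adjoin a zero first column and a zero last column to $M$. Number its rows by $1,\ldots,p$ and its columns by $0,\ldots,q-1$. Put
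$$N=2q(p+1),\qquad r_i=2qi,\qquad \Delta=\{r_i-j:\ 1\le i\le p,\ 0\le j<q\}.$$
Thus $\Delta$ consists of $p$ blocks of $q$ consecutive integers, separated by gaps of $q$ integers. Choose a positive integer $K$ with $\sum_k|(M_{ij})_k|4^k\le K$ for all $i,j$. Put $G(w)=K(w-2)$ and
$$a(z)=\sum_{i,j}z^{r_i-j}M_{ij}(z^N)+\sum_{0\le r<N,\ r\notin\Delta}z^rG(z^N),\qquad \Lambda=-a(1)=K(N-pq).$$

Call an index $t$ *marked* if $t\equiv r_i\pmod N$ for some $i$ with $1\le i\le p$. Put $L=24qC$. Define a polynomial $b$ as follows. At marked indices, $b_{r_i+Nk}=(\beta_i)_k$. At unmarked indices, $b_t=-L\|a\|_1$ if $t<2N$, and $b_t=0$ otherwise.

Let $\sigma_t$ be 0 at marked indices and 1 elsewhere. Let $\nu(s)$ be the number of $i\in\{1,\ldots,p\}$ for which $r_i-s$ is not in $\Delta$ modulo $N$. Since $M(1)=0$ and $G(1)=-K$,
$$\sum_ua_u\sigma_{s+u}=-\Lambda+K\nu(s),\qquad 0\le K\nu(s)<\Lambda .$$

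Moreover, $\nu(s)=0$ if and only if $s$ is congruent to one of $0,\ldots,q-1$. Indeed, the residues $-s,r_1-s,\ldots,r_p-s$ form a coset of the multiples of $2q$. Such a coset either misses $\Delta$, or has exactly one element outside $\Delta$, namely its element in $\{-q+1,\ldots,0\}$.

For every $x\in l^1$ we now have
$$\Lambda\|x\|_1+\|ax-b\|_1\ \ge\ \sum_s\big(\Lambda|x_s|-(\Lambda-K\nu(s))x_s\big)-\sum_t\sigma_tb_t\ \ge\ -\sum_t\sigma_tb_t. \tag{14}$$
Equality holds throughout if and only if the following conditions hold:

1. $x=\sum_{j=0}^{q-1}z^j\xi_j(z^N)$ with $\xi_j\ge0$;
2. $(ax)_t=b_t$ at marked indices;
3. $(ax)_t\ge b_t$ at unmarked indices.

Under condition 1, $(ax)_{r_i+Nk}$ is the $k$-th coefficient of the $i$-th entry of $M\xi$. So conditions 1 and 2 are exactly (13). Hence equality in (14) implies that the machine does not halt.

Suppose that the machine does not halt. Take a solution of (13) bounded by $C4^{-k}$, and give the two adjoined unknowns $\xi_0,\xi_{q-1}$ the coefficients $L4^{-k}$. Only condition 3 needs to be checked. For $t<2N$ it holds because $|x_s|\le L$ for all $s$.

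Let $t=r+Nk$ be unmarked, with $0\le r<N$ and $k\ge2$. The coefficient $(ax)_t$ is a sum of one contribution from each $\xi_j$.

- If $r-j\in\Delta$, the contribution is the $k$-th coefficient of an entry of $M$ times $\xi_j$.
- If $r-j\ge0$ and $r-j\notin\Delta$, it is $(G\xi_j)_k$.
- If $r-j<0$, then $N+r-j\notin\Delta$, and the contribution is $(G\xi_j)_{k-1}$.

For $0<j<q-1$, the contribution has modulus at most $24KC4^{-k}$ in every case. For $j=0$ or $j=q-1$, it is at least $-KL4^{-k}$ in the first case, and at least $2KL4^{-k}$ in the other two. The first case cannot occur for both of these indices: otherwise $r$ and $r-q+1$ would be the ends of one block of $\Delta$, and $t$ would be marked. Therefore
$$(ax)_t\ge(KL-24qKC)4^{-k}=0=b_t .$$

Thus the minimum in (2) for the data $a/\Lambda$, $b/\Lambda$ is at most $v=-\Lambda^{-1}\sum_t\sigma_tb_t$ if and only if the machine does not halt. This proves the first assertion.

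For the second, take a machine that never halts and visits some state infinitely often, with unbounded gaps between the visits. For example, let it move a number back and forth between two counters, adding 1 in each round. Every minimizer $x$ gives equality in (14). So along one arithmetic progression its coefficients are $8^{-k}\pi_k$, where $\pi_k\in\{0,1\}$ is not eventually periodic. If $x$ were rational, $\pi_k$ would satisfy a linear recurrence with constant coefficients. A sequence that satisfies such a recurrence and takes finitely many values is eventually periodic. This contradiction completes the proof.

**Remark.** For fixed $\varepsilon$ and $m$, Theorems 1 and 2 place the worst-case order between $2^{\Omega(n)}$ and $2^{O(n\log n)}$. We do not know whether the logarithm can be removed.

**Remark.** Theorem 2 concerns linear time-invariant controllers, and the zeros in its examples are exponentially close to the unit circle. Theorem 3 concerns exact comparison only. It does not conflict with the truncation methods, which approximate the optimal value.
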